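\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title{A short convergence proof for a forward-backward splitting method for systems of inclusion problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
D\'iaz Mill\'an proposed a forward-backward method for systems of monotone inclusions, with an Armijo-type search and three alternative projection steps. His convergence theorems require no Lipschitz continuity. We give one short proof for all three variants, under the original hypotheses. It has two parts. The first shows that a residual of norm at least $\varepsilon$ makes the search return a halfspace at distance at least $c(\varepsilon)>0$ from the iterate. The second exhibits a nonnegative function that decreases by at least the square of this distance. No case analysis on the limit of the step sizes is needed.
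\end{abstract}

\section{Introduction}

We work in $\RR^n$ with inner product $\la\cdot,\cdot\ra$ and norm $\|\cdot\|$. We write $B[x,R]$ for the closed ball with center $x$ and radius $R$, and $\dist(x,C)$ for the distance from $x$ to a set $C$. When $C$ has a unique point nearest to $x$, as happens if $C$ is nonempty, closed and convex, that point is $P_C(x)$. An operator $T:\RR^n\to2^{\RR^n}$ has domain $\dom T=\{x:T(x)\neq\emptyset\}$. It is monotone if $\la u-v,x-y\ra\ge0$ whenever $u\in T(x)$ and $v\in T(y)$, and maximal monotone if, in addition, no monotone operator has a strictly larger graph.

Let $\II=\{1,\dots,m\}$. Given single-valued monotone operators $A_i$ and maximal monotone operators $B_i$, we consider the problem
\begin{equation}\label{problem}
\text{find } x\in\RR^n \text{ such that } 0\in A_i(x)+B_i(x) \text{ for all } i\in\II,
\end{equation}
whose solution set is denoted by $S^*$. When the $B_i$ are normal cone operators, \eqref{problem} is a system of variational inequalities in the sense of Konnov \cite{konnov}.

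For $m=1$, Tseng \cite{tseng} treated a merely continuous forward operator by a search that evaluates a resolvent at every trial. Bello Cruz and D\'iaz Mill\'an \cite{BD} search along a segment instead, as is done for variational inequalities in \cite{IS,SS99}, so that one resolvent per iteration suffices. D\'iaz Mill\'an \cite{DM} extended this method to \eqref{problem}, with three variants of the projection step. His main result \cite[Theorems 4.8, 4.12 and 4.18]{DM} is that each variant converges to a solution in a prescribed set $X$, and that the third finds the one nearest to the starting point.

The proof in \cite{DM} has fifteen auxiliary statements and takes the variants one at a time. Termination of the search is shown by contradiction. Optimality of cluster points is then shown by making the iterates, trial points, selections and step sizes converge along a common subsequence, and distinguishing whether the step sizes vanish. The later proof in \cite{DM18}, which covers the first variant with $X$ bounded, keeps both arguments.

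Here the whole result is deduced from two lemmas. Lemma \ref{cut} applies the monotonicity of $B_i$ at the trial points themselves, whereas \cite{DM,DM18} apply it after passing to a limit. This removes the set-valued operator from the acceptance test, and one direct estimate replaces both arguments above. Lemma \ref{descent} gives the three projection steps the same descent property, so convergence is proved only once.

Two ingredients are borrowed. Johnstone and Eckstein \cite[proof of Theorem 1]{JE} use uniform continuity to bound a backtracking step from below while a residual exceeds $\varepsilon$; they do so for a different search, which involves only a single-valued operator. The inequalities in Lemma \ref{descent} are the classical ones for Fej\'er and Haugazeau iterations \cite{haug,SS00,BC}. These two kinds of iteration are usually covered by separate theorems (see \cite[Section 4]{comb}), and we only write their inequalities in a common form. No result from these papers is assumed: we use just the textbook facts of Section \ref{prelim}.

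\section{Preliminaries}\label{prelim}

We need one inequality for projections and some basic properties of maximal monotone operators.

\begin{proposition}\label{proj}
If $C\subseteq\RR^n$ is closed and convex, $x\in\RR^n$ and $z\in C$, then
\[
\|P_C(x)-z\|^2\le\|x-z\|^2-\|x-P_C(x)\|^2 .
\]
\end{proposition}

\begin{proof}
Expanding the squares turns this into the optimality condition $\la x-P_C(x),z-P_C(x)\ra\le0$.
\end{proof}

\begin{proposition}\label{maxmon}
Let $T:\RR^n\to2^{\RR^n}$ be maximal monotone. Then:
\begin{enumerate}
\item the graph of $T$ is closed, and the closure of $\dom T$ is convex;
\item for $\beta>0$, the resolvent $(I+\beta T)^{-1}$ is single-valued and defined on all of $\RR^n$;
\item if $T$ is single-valued on its domain, then it is continuous there.
\end{enumerate}
\end{proposition}

\begin{proof}
See \cite[Chapter 12]{RW}. Item (iii) combines the closed graph with the local boundedness of $T$ at points where its value is nonempty and bounded.
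\end{proof}

\section{The Algorithm}

We assume the following for every $i\in\II$.
\begin{itemize}
\item[(H1)] $B_i$ is maximal monotone, and $A_i$ is single-valued, monotone and continuous on $D_i:=\dom B_i$.
\item[(H2)] For every bounded $V\subseteq D_i$ there is $R_V>0$ with $B_i(y)\cap B[0,R_V]\ne\emptyset$ for all $y\in V$.
\item[(H3)] $X\subseteq\bigcap_{i\in\II}D_i$ is closed and convex, and $Z:=S^*\cap X$ is nonempty.
\end{itemize}
These are the hypotheses of \cite[Section 3]{DM}, except that there $A_i$ is single-valued and maximal monotone with $D_i\subseteq\dom A_i$. By Proposition \ref{maxmon}(iii), that implies (H1).

Each $D_i$ is closed and convex. Indeed, if $y^\ell\to y$ with $y^\ell\in D_i$, then (H2) provides a bounded sequence $u^\ell\in B_i(y^\ell)$, and its cluster points lie in $B_i(y)$ because the graph is closed. Convexity then follows from Proposition \ref{maxmon}(i).

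Fix $\theta,\delta\in(0,1)$, a sequence $\{\beta_k\}\subseteq[\check\beta,\hat\beta]$ with $0<\check\beta\le\hat\beta<\infty$, and $R>0$. As in \cite{DM}, $R$ is taken large enough for the choices in Step 3 below to be possible. We ask nothing else of $R$, and Remark \ref{radius} shows that it can be fixed in advance. Written in terms of residuals, the method of \cite{DM} is as follows.

\begin{center}
\fbox{\begin{minipage}{0.95\textwidth}
\textbf{Conceptual Algorithm A.}

\smallskip
\textbf{Step 0.} Choose $x^0\in X$ and set $k=0$.

\smallskip
\textbf{Step 1.} For each $i\in\II$, compute
$r_i^k:=x^k-(I+\beta_kB_i)^{-1}\big(x^k-\beta_kA_i(x^k)\big)$.

\smallskip
\textbf{Step 2.} Stop if $r_i^k=0$ for all $i\in\II$.

\smallskip
\textbf{Step 3 (Inner loop).} For each $i$ with $r_i^k\ne0$, try $t=1,\theta,\theta^2,\dots$ in turn. At each trial put $y=x^k-tr_i^k$, choose any $u\in B_i(y)\cap B[0,R]$, and test whether
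\begin{equation}\label{test}
\la A_i(y)+u,r_i^k\ra\ge\frac{\delta}{\beta_k}\|r_i^k\|^2 .
\end{equation}
Let $(\alpha_{k,i},\bar x_i^k,\bar u_i^k)$ be the first triple $(t,y,u)$ that passes, and put
\[
H_i^k:=\{h\in\RR^n:\la A_i(\bar x_i^k)+\bar u_i^k,h-\bar x_i^k\ra\le0\}.
\]

\textbf{Step 4.} Put $H_k:=\bigcap_{i:\,r_i^k\neq0}H_i^k$ and compute $x^{k+1}$ by the chosen variant.

\smallskip
\textbf{Step 5.} Stop if $x^{k+1}=x^k$. Otherwise increase $k$ by one and return to Step 1.
\end{minipage}}
\end{center}

With $W(x):=\{y\in\RR^n:\la y-x,x^0-x\ra\le0\}$, the variants are
\begin{align*}
x^{k+1}&=P_X\big(P_{H_k}(x^k)\big), &&\textbf{(Variant A.1)}\\
x^{k+1}&=P_{X\cap H_k}(x^k), &&\textbf{(Variant A.2)}\\
x^{k+1}&=P_{X\cap H_k\cap W(x^k)}(x^0). &&\textbf{(Variant A.3)}
\end{align*}
Step 1 enters the analysis only through the equivalent inclusion
\begin{equation}\label{incl}
\frac{r_i^k}{\beta_k}-A_i(x^k)\in B_i(x^k-r_i^k).
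\end{equation}

\section{Convergence Analysis}

We study the inner loop and the projection step independently, and then combine the two results.

\subsection{Analysis of the inner loop}

\begin{lemma}\label{cut}
Let $K\subseteq X$ be nonempty and compact, $i\in\II$ and $\varepsilon>0$. There is $c>0$ such that, whenever $x^k\in K$ and $\|r_i^k\|\ge\varepsilon$, the inner loop for $i$ terminates and $\dist(x^k,H_i^k)\ge c$.
\end{lemma}

\begin{proof}
Drop the indices $i$ and $k$. The points $y_t:=x-tr$, $t\in[0,1]$, lie in the convex set $D$, because $y_0$ and $y_1$ do. Since $y_t-y_1=(1-t)r$, inclusion \eqref{incl} and the monotonicity of $B$ give
\begin{equation}\label{key}
\la A(x)+u,r\ra\ge\frac{\|r\|^2}{\beta}\qquad\text{for all } t\in[0,1) \text{ and all } u\in B(y_t).
\end{equation}
Taking $t=0$ and $\|u\|\le R_K$, as (H2) allows, we get $\|r\|\le L:=\hat\beta(\max_K\|A\|+R_K)$. Hence every $y_t$ lies in the compact set
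\[
V:=D\cap\big(K+B[0,L]\big),
\]
which does not depend on $k$. On $V$, the map $A$ is bounded in norm by some $M$ and is uniformly continuous. Choose an integer $N\ge1$ such that
\[
\|A(y)-A(y')\|\le(1-\delta)\varepsilon/\hat\beta\qquad\text{for all } y,y'\in V \text{ with } \|y-y'\|\le\theta^NL .
\]
For $t=\theta^N$ and any $u\in B(y_t)$, inequality \eqref{key} and $\varepsilon/\hat\beta\le\|r\|/\beta$ now yield
\begin{equation}\label{pass}
\la A(y_t)+u,r\ra\ge\frac{\|r\|^2}{\beta}-\|A(x)-A(y_t)\|\,\|r\|\ge\frac{\delta}{\beta}\|r\|^2 .
\end{equation}
So the loop terminates with $\alpha\ge\theta^N$. Put $g:=A(\bar x)+\bar u$. For every $h\in H_i^k$, by \eqref{test},
\[
(M+R)\|x-h\|\ge\la g,x-h\ra\ge\la g,x-\bar x\ra=\alpha\la g,r\ra\ge\theta^N\delta\varepsilon^2/\hat\beta .
\]
Thus $c:=\theta^N\delta\varepsilon^2/\big(\hat\beta(M+R)\big)$ works.
\end{proof}

\subsection{Analysis of the projection step}

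Put $d_k:=\dist(x^k,H_k)$, and for $x,z\in\RR^n$ define
\[
\Phi_z(x):=\begin{cases}
\|x-z\|^2 & \text{for Variants A.1 and A.2},\\[2pt]
\|x^0-z\|^2-\|x^0-x\|^2 & \text{for Variant A.3}.
\end{cases}
\]
In both cases $\Phi_z$ is continuous, $\Phi_z(z)=0$ and $\Phi_z(x^0)=\|x^0-z\|^2$.

\begin{lemma}\label{descent}
Whenever Step 4 is reached, $x^{k+1}$ is a well-defined point of $X$, and
\begin{equation}\label{lyap}
\|x^{k+1}-z\|^2\le\Phi_z(x^{k+1})\le\Phi_z(x^k)-d_k^2\qquad\text{for all } z\in Z.
\end{equation}
\end{lemma}

\begin{proof}
Let $z\in Z$. Since $0\in(A_i+B_i)(z)$, monotonicity gives $\la A_i(\bar x_i^k)+\bar u_i^k,\bar x_i^k-z\ra\ge0$ for each $i$ with $r_i^k\ne0$. Hence $z\in X\cap H_k$.

For Variant A.1, apply Proposition \ref{proj} to $H_k$ and then to $X$. For Variant A.2, apply it to $X\cap H_k$ and use $\|x^k-x^{k+1}\|\ge d_k$.

For Variant A.3, expanding the squares shows that $W(x)=\{y:\|x-y\|^2\le\Phi_y(x)\}$. Assume inductively that $z\in W(x^k)$; this holds for $k=0$, as $W(x^0)=\RR^n$. The closed convex set $X\cap H_k\cap W(x^k)$ contains $z$, so $x^{k+1}$ exists. Proposition \ref{proj} gives the first inequality in \eqref{lyap}, which says that $z\in W(x^{k+1})$ and so continues the induction. Finally, since $x^{k+1}\in H_k\cap W(x^k)$,
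\[
d_k^2\le\|x^k-x^{k+1}\|^2\le\Phi_{x^{k+1}}(x^k)=\Phi_z(x^k)-\Phi_z(x^{k+1}).\qedhere
\]
\end{proof}

\subsection{Convergence analysis of Variants A.1, A.2 and A.3}

\begin{theorem}\label{main}
Assume {\rm(H1)--(H3)}. Each variant is well defined, and it either stops at a point $\tilde x\in S^*\cap X$ or generates a sequence converging to a point $\tilde x\in S^*\cap X$. For Variant A.3, in both cases, $\tilde x=P_{S^*\cap X}(x^0)$.
\end{theorem}

\begin{proof}
Fix $x^*\in Z$. By \eqref{lyap}, every iterate lies in the compact set $K:=X\cap B[x^*,\|x^0-x^*\|]$. If the algorithm stops at Step 2, then $x^k\in Z$ by \eqref{incl}. Otherwise Lemma \ref{cut}, with $\varepsilon=\|r_i^k\|$ for each nonzero residual, shows that the inner loops terminate and that $d_k>0$. By Lemma \ref{descent}, $x^{k+1}$ then exists and differs from $x^k$. So the algorithm is well defined and never stops at Step 5.

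Suppose that the sequence is infinite. Summing \eqref{lyap} gives
\begin{equation}\label{sum}
\sum_k d_k^2\le\|x^0-x^*\|^2 .
\end{equation}
For given $i$ and $\varepsilon>0$, the inequality $\|r_i^k\|\ge\varepsilon$ forces $d_k\ge c$ by Lemma \ref{cut}, so it holds for only finitely many $k$. Thus $r_i^k\to0$ for every $i$.

Let $\tilde x\in K$ be a cluster point of $\{x^k\}$. Since $\beta_k\ge\check\beta$, $A_i$ is continuous and $B_i$ has closed graph, \eqref{incl} gives $-A_i(\tilde x)\in B_i(\tilde x)$ for every $i$. Hence $\tilde x\in Z$, and \eqref{lyap} applies with $z=\tilde x$. The sequence $\{\Phi_{\tilde x}(x^k)\}$ is therefore nonincreasing, and a subsequence of it tends to $\Phi_{\tilde x}(\tilde x)=0$. Consequently $\|x^k-\tilde x\|^2\le\Phi_{\tilde x}(x^k)\to0$.

For Variant A.3, take the inequality $\|x^k-z\|^2\le\Phi_z(x^k)$ at the last iterate or in the limit. It gives
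\[
\|x^0-\tilde x\|^2+\|\tilde x-z\|^2\le\|x^0-z\|^2\qquad\text{for all } z\in Z,
\]
so $\tilde x$ is the unique point of $Z$ nearest to $x^0$.
\end{proof}

We close with three remarks on what the argument provides and what it avoids.

\begin{remark}[Choice of $R$]\label{radius}
The set $K$ above does not depend on $R$ or on the selections made in Step 3. Neither does the compact set $V=V_i$ built from $K$ in the proof of Lemma \ref{cut}. As long as the algorithm runs, its iterates stay in $K$ and its trial points for the index $i$ stay in $V_i$. By (H2), the choices in Step 3 are therefore always possible if $R\ge\max_{i\in\II}R_{V_i}$, even when $X$ is unbounded.
\end{remark}

\begin{remark}[Iteration count]
By \eqref{sum}, at most $\|x^0-x^*\|^2/c^2$ iterations have $\|r_i^k\|\ge\varepsilon$, where $c$ is the constant of Lemma \ref{cut}. If $A_i$ is $\lambda$-Lipschitz on $V_i$, then \eqref{pass} holds for every $t\in(0,1)$ with $t\lambda\hat\beta\le1-\delta$. In that case $N$ can be chosen independently of $\varepsilon$, and the count is $O(\varepsilon^{-4})$.
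\end{remark}

\begin{remark}[Variant A.2]
The analysis of this variant in \cite[Proposition 4.11]{DM} goes through the identity $P_{X\cap H_k}(x^k)=P_{X\cap H_k}(P_{H_k}(x^k))$, which can fail when $H_k$ is an intersection of two halfspaces. In $\RR^3$, take $X=\{y:y_3=0\}$ and $H=\{y:y_1+y_3\ge4,\ y_2-y_3\ge1\}$. Then $P_H(0)=(3,2,1)$ and
\[
P_{X\cap H}(0)=(4,1,0)\ne(4,2,0)=P_{X\cap H}(P_H(0)).
\]
Our proof does not use this identity, so the convergence result is unaffected.
\end{remark}

\section{Conclusions}

The three convergence theorems of \cite{DM} follow from two estimates: a lower bound on the distance from the iterate to the separating halfspace, and the descent inequality \eqref{lyap}. The same estimates show that the algorithm is well defined, justify its stopping rules, and bound the number of iterations with a large residual. The proof needs no limits of step sizes or of the selections made in the search, no continuity of the resolvent in its parameter, and no convexity of the solution set.

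\end{document}
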